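# Global Exponential Convergence of Control-Based Lagrangian Flows without Convexity on the Constraint Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the proportional-integral (PI) and feedback linearization (FL) flows for equality-constrained optimization. Pirrera et al. obtained global exponential convergence from strong convexity on the constraint manifold, global orthogonal coordinates, and three Lipschitz conditions. We prove it from a Polyak–Łojasiewicz (PL) inequality and an error bound on the multiplier. These conditions are coordinate-free, follow from a part of their hypotheses, and allow non-isolated minimizers. The PI gains need only satisfy one explicit inequality, which is sharp in the worst case when the optimal multiplier is unique. For Lipschitz data, the PL inequality on the constraint manifold is necessary and sufficient for the existence of globally exponentially stabilizing PI gains.

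## 1. Introduction

Equality-constrained optimization can be treated as a regulation problem. The plant is the gradient flow of the Lagrangian, the input is the multiplier, and the output is the constraint violation [2]. Integral control gives the primal-dual gradient dynamics, which is globally exponentially stable for smooth strongly convex problems with full-rank affine constraints [3]. PI control gives the augmented Lagrangian flow, for which partial strong convexity suffices under affine constraints [4].

Less is known for nonlinear constraints. The FL dynamics approaches first-order points under boundedness assumptions [5]. For PID control, [6] proves local exponential stability. Ren et al. [7] use a PL inequality on the feasible manifold to analyze distributed FL dynamics and their singular-perturbation realizations. Their region of attraction is a tube around the manifold, and is the whole space for affine constraints. The closest result is that of Pirrera et al. [1, Theorem 3], recalled as Result 1 below. To our knowledge, it is the strongest global exponential statement for the PI dynamics with nonlinear constraints.

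We improve it in three ways.

1. Theorem 2 requires no convexity, no change of coordinates, no uniqueness of the minimizer, and none of the three Lipschitz conditions of [1].
2. In the setting of [1], Corollary 1 enlarges the range of integral gains. On a family of quadratic problems with coupling $L$ and convexity constant $\mu$, it lowers the required proportional gain from at least $128L^4/\mu^2$ to $L^2/\mu+L$ for small integral gain, where $L^2/\mu$ is necessary.
3. Theorems 4 and 5 prove converse results for the PL inequality and for the gain conditions.

Several of our tools are classical. The merit function is a variant of Fletcher's [8], which was combined with a local PL inequality for orthogonality constraints in [9]. Adding a dual error term to the Lagrangian is a standard device for descent-ascent methods [10, 11]. Local error bounds for multipliers appear in [12].

**Outline.** Section 2 states the problem and the assumptions. Sections 3 and 4 analyze the FL and PI dynamics. Section 5 contains the converse results, Section 6 gives an example, and Section 7 concludes. The Appendix proves sufficient conditions for the assumptions.

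**Notation.** Norms are Euclidean or induced. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the problem and the gains, but not on the state or on time. We write $U\asymp V$ if $U/C\le V\le CU$. Derivatives of Lipschitz functions along curves are understood almost everywhere.

## 2. Problem statement and Background

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be $C^2$, and consider
$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0. \tag{1}$$
Let $\Omega=h^{-1}(0)$, suppose that $f^\star=\inf_\Omega f$ is finite, and let $S$ be the set of global minimizers. We write $y=h(x)$, $J$ for the Jacobian of $h$, and $H=JJ^\top$.

**Assumption 1.** There are $\underline m>0$ and $\overline m\in[\underline m,\infty]$ such that $\underline mI\preceq H(x)\preceq\overline mI$ for all $x$.

The value $\overline m=\infty$ means that no upper bound is imposed. We set
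$$\alpha=\underline m^{-1/2},\qquad\beta=\overline m^{-1/2},\qquad\Delta=\alpha-\beta .$$
The least-squares multiplier and the projected gradient are
$$\varphi=-H^{-1}J\nabla f,\qquad g=\nabla f+J^\top\varphi. \tag{2}$$
Since $Jg=0$, the Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x)$ satisfies
$$\nabla_x\mathcal L=g+J^\top(\lambda-\varphi),\qquad\|\nabla_x\mathcal L\|^2=\|g\|^2+\|J^\top(\lambda-\varphi)\|^2. \tag{3}$$
On $S$ we have $g=0$, and the set of optimal pairs is $\mathcal Z=\{(x,\varphi(x)):x\in S\}$. The PI dynamics of [2], with gains $k_p,k_i>0$, is
$$\dot x=-\nabla_x\mathcal L(x,\lambda),\qquad\lambda=k_ph(x)+k_iz,\qquad\dot z=h(x). \tag{4}$$

The analysis in [1] uses the following conditions.

- **(C1)** There is a smooth map $q:\mathbb R^n\to\mathbb R^{n-m}$ such that $\Phi=(h,q)$ is a diffeomorphism of $\mathbb R^n$. Its Jacobian satisfies $J_qJ^\top=0$ and $Q=J_qJ_q^\top\succeq\underline qI\succ0$. The function $\tilde f(\eta)=f(\Phi^{-1}(0,\eta))$ is $\rho_\eta$-strongly convex.
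- **(C2)** The map $\varphi$ is $L_2$-Lipschitz.
- **(C3)** The maps $\Phi$ and $\Phi^{-1}$ are Lipschitz. The values of $J_q\nabla f$ at $\Phi^{-1}(y,\eta)$ and $\Phi^{-1}(0,\eta)$ differ by at most $C\|y\|$.

**Result 1** (stated in [1, Theorem 3]). Under Assumption 1 and (C1)–(C3), the optimal pair is globally exponentially stable for (4) if $k_p$ is large enough and $0<k_i<\underline mk_p^2$.

In [1], the identity $J_qJ^\top=0$ is treated as a free normalization. For $m\ge2$, however, it forces the span of the constraint gradients to be integrable, and Section 6 shows that this can fail. We replace (C1)–(C3) by two inequalities.

**Assumption 2.** There are $\mu>0$ and $L_0\ge0$ such that, for all $x$,
$$\mathcal L(x,\varphi(x))-f^\star\le\frac{\|g\|^2}{2\mu}+L_0\|h\|\big(\|g\|+\|h\|\big). \tag{5}$$

On the constraint manifold, (5) is exactly the PL inequality
$$\|g(x)\|^2\ge2\mu\,(f(x)-f^\star),\qquad x\in\Omega. \tag{6}$$
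The constant $L_0$ allows (6) to fail off the manifold. It can be arbitrarily large without affecting the admissible gains.

**Assumption 3.** There are $a,b,\ell\ge0$ and an $\ell$-Lipschitz map $\psi:\mathbb R^n\to\mathbb R^m$ such that, for all $x$,
$$\|\varphi(x)-\psi(x)\|\le a\|g(x)\|+b\|h(x)\|. \tag{7}$$

Thus $\psi=\varphi$ on $S$. If the optimal multiplier $\lambda^\star$ is unique, the natural choice is $\psi\equiv\lambda^\star$ and $\ell=0$. Since $\|\lambda-\varphi\|\le\alpha\|J^\top(\lambda-\varphi)\|$, Eqs. (3), (7) and the Cauchy–Schwarz inequality give
$$\|\lambda-\psi(x)\|\le A\|\nabla_x\mathcal L(x,\lambda)\|+b\|y\|,\qquad A=\sqrt{a^2+\alpha^2}. \tag{8}$$

Both assumptions can be deduced from a condition on $\Omega$ together with regularity. The next two propositions are proved in the Appendix.

**Proposition 1.** Assumption 1, (C1) and (C2) imply Assumptions 2 and 3 with
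$$\mu=\underline q\rho_\eta,\qquad\ell=0,\qquad a=L_2/\mu,\qquad b=\kappa:=L_2^2/\mu+\alpha L_2 .$$

**Proposition 2.** Let Assumption 1, (6) and (C2) hold, and let $g$ be Lipschitz. Then $S\ne\emptyset$, Assumption 2 holds with the same $\mu$, and Assumption 3 holds with $\ell=\ell_\star$, the Lipschitz constant of $\varphi|_S$.

To state estimates in terms of the initial distance, we sometimes add the growth bound
$$\|h(x)\|^2+|\mathcal L(x,\lambda^\star)-f^\star|\le C\|x-x^\star\|^2\quad\text{for all }x\in\mathbb R^n,\ (x^\star,\lambda^\star)\in\mathcal Z. \tag{9}$$

Our merit function is $E=f-f^\star+\psi^\top h$. Along any $C^1$ curve,
$$\dot E=g^\top\dot x+(\psi-\varphi)^\top\dot y+\dot\psi^\top y,\qquad\|\dot\psi\|\le\ell\|\dot x\|. \tag{10}$$
Although $f$ may be unbounded below, $E$ is controlled on both sides.

**Lemma 1.** Under Assumptions 1–3,
$$-\frac{b+A\ell}2\|y\|^2\le E\le\frac{\|g\|^2}{2\mu}+C\|y\|\big(\|g\|+\|y\|\big). \tag{11}$$

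*Proof.* The upper bound follows from (5), (7) and $E=\mathcal L(x,\varphi)-f^\star+(\psi-\varphi)^\top y$.

For the lower bound, fix $x_0$ and $\epsilon>0$, put $y_0=h(x_0)$, and solve
$$\dot x=-J^\top H^{-1}y_0-a\|y_0\|\frac{g}{\max\{\|g\|,\epsilon\}},\qquad x(0)=x_0. \tag{12}$$
The vector field is locally Lipschitz. Its two terms are orthogonal, so $\|\dot x\|\le A\|y_0\|$, and the solution exists on $[0,1]$. Moreover, $h(x(t))=(1-t)y_0$. By (10) and (7),
$$\dot E\le-a\|y_0\|(\|g\|-\epsilon)+\big(a\|g\|+b(1-t)\|y_0\|\big)\|y_0\|+A\ell(1-t)\|y_0\|^2 .$$
The terms in $\|g\|$ cancel. Since $x(1)\in\Omega$, integration gives
$$0\le E(x(1))\le E(x_0)+a\epsilon\|y_0\|+\tfrac12(b+A\ell)\|y_0\|^2 .$$
Let $\epsilon\to0$. ∎

## 3. Stability analysis of FL dynamics

The FL controller imposes $\dot y=\mathcal G(y)$, which gives
$$\dot x=-g+J^\top H^{-1}\mathcal G(y). \tag{13}$$
We take $\mathcal G$ locally Lipschitz, with $\|\mathcal G(y)\|\le C\|y\|$, and such that the solutions of $\dot y=\mathcal G(y)$ obey $\|y(t)\|\le Ce^{-\rho_gt}\|y(0)\|$. An example is $\mathcal G(y)=-\rho_gy$.

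**Theorem 1.** Let Assumptions 1–3 hold, and let $0<\rho<\min\{\mu,\rho_g\}$. Every solution of (13) exists for all $t\ge0$ and converges to some $x_\infty\in S$, with
$$\|x(t)-x_\infty\|\le Ce^{-\rho t}\big(\|g(x(0))\|+\|h(x(0))\|\big).$$
Under (9), the last factor can be replaced by $\operatorname{dist}(x(0),S)$.

*Proof.* We have $\|\dot x\|\le\|g\|+C\|y\|$. Hence (10) and (7) give $\dot E\le-\|g\|^2+C\|y\|(\|g\|+\|y\|)$. By (11) and Young's inequality,
$$\dot E+2\rho E\le-\epsilon\|g\|^2+C\|y\|^2,\qquad\epsilon=\tfrac12(1-\rho/\mu).$$
Put $D=|E(x(0))|+\|y(0)\|^2$. Multiplying by $e^{2\rho t}$ and integrating,
$$e^{2\rho t}E(x(t))+\epsilon\int_0^te^{2\rho s}\|g\|^2ds\le CD.$$
The lower bound in (11) then yields $\int_0^te^{2\rho s}\|\dot x\|^2ds\le CD$. By Cauchy–Schwarz, the length of the trajectory after time $t$ is at most $Ce^{-\rho t}\sqrt D$.

The solution is therefore global and convergent. Its limit is feasible and has $E\le0$, so it lies in $S$. Finally, $D$ is bounded by means of (11), or by means of (9) and $\|\psi(x)-\lambda^\star\|\le\ell\|x-x^\star\|$. ∎

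## 4. Stability analysis of PI dynamics

Write $\xi=(x,\lambda)$ and
$$X=\|\nabla_x\mathcal L(x,\lambda)\|,\qquad R^2=X^2+\|y\|^2,\qquad\mathcal E=|E|+\|y\|^2+\|\lambda-\psi\|^2 .$$
Here $R$ is the residual of the first-order conditions, and $X=\|\dot x\|$ along (4).

We say that (4) *converges globally exponentially*, with rate $\rho>0$, if every solution exists for all $t\ge0$ and has a limit $\xi_\infty\in\mathcal Z$ such that
$$\|\xi(t)-\xi_\infty\|\le Ce^{-\rho t}R(\xi(0)), \tag{14}$$
and, whenever (9) holds, also
$$\|\xi(t)-\xi_\infty\|\le Ce^{-\rho t}\operatorname{dist}(\xi(0),\mathcal Z). \tag{15}$$

**Lemma 2.** Let Assumptions 1–3 hold, let $V\asymp\mathcal E$ be locally Lipschitz, and let $\epsilon,\rho>0$. If $\dot V+2\rho V\le-\epsilon R^2$ along (4), then (4) converges globally exponentially with rate $\rho$, and
$$\|\xi(t)-\xi_\infty\|^2\le Ce^{-2\rho t}\mathcal E(\xi(0)). \tag{16}$$
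If only $\dot V\le-\epsilon R^2$ is known, the same holds for some $\rho>0$.

*Proof.* By (8) and (11), $\mathcal E\le CR^2$. This reduces the last statement to the first.

Integration gives $e^{2\rho t}V(t)+\epsilon\int_0^te^{2\rho s}R^2ds\le V(0)$. The speed of $(x,z)$ is $R$, so its length after time $t$ is at most $Ce^{-\rho t}\sqrt{V(0)}$. Hence the solution is global and convergent. Since also $\|y(t)\|^2\le CV(t)$ and $\lambda=k_py+k_iz$, we obtain (16).

At the limit $\mathcal E=0$, so $x_\infty\in S$ and $\lambda_\infty=\psi(x_\infty)=\varphi(x_\infty)$. Estimate (14) follows from $\mathcal E\le CR^2$. Under (9), the bound $\|\psi(x)-\lambda^\star\|\le\ell\|x-x^\star\|$ gives $\mathcal E\le C\operatorname{dist}(\xi,\mathcal Z)^2$, and (15) follows. ∎

We can now prove the main result.

**Theorem 2.** Let Assumptions 1–3 hold. The PI dynamics converges globally exponentially whenever
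$$\boxed{\ \frac{\big(b+A\sqrt{k_i}\big)^2}{k_p^2}+\frac{\ell^2}{k_i}<1.\ } \tag{17}$$
For $\ell=0$, this condition reads $k_p>b+A\sqrt{k_i}$. Moreover, if $k_i=kk_p$ with $k>0$ fixed, every rate $0<\rho<\min\{\mu,k\}$ is achieved for all sufficiently large $k_p$.

*Proof.* Set
$$u=\frac{A\sqrt{k_i}}{k_p},\qquad v=\frac b{k_p},\qquad\sigma=u+v,\qquad\tau=\frac\ell{\sqrt{k_i}} .$$
Condition (17) says that $\sigma^2+\tau^2<1$. We can therefore choose $\theta$ with
$$\sigma u+\tau^2<\theta<1-\sigma v. \tag{18}$$
Let $\zeta=(\psi(x)-k_iz)/k_p$, so that $k_p(y-\zeta)=\lambda-\psi$, and define
$$V=\theta\Big(f-f^\star+k_iz^\top y+\frac{k_p}2\|y\|^2\Big)+k_p\|\zeta\|^2 .$$

*Decrease.* Put $Y=\sqrt{k_i}\|y\|$. The expression in parentheses has derivative $-X^2+Y^2$, and $k_p\dot\zeta=\dot\psi-k_iy$. Using $-2\zeta^\top y=\|y-\zeta\|^2-\|y\|^2-\|\zeta\|^2$, we find
$$\dot V=-\theta X^2-(1-\theta)Y^2+k_i\|y-\zeta\|^2-k_i\|\zeta\|^2+2\zeta^\top\dot\psi. \tag{19}$$
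The last two terms sum to at most $\|\dot\psi\|^2/k_i\le\tau^2X^2$. By (8) and Cauchy–Schwarz,
$$k_i\|y-\zeta\|^2\le(uX+vY)^2\le\sigma(uX^2+vY^2).$$
Consequently
$$\dot V\le-(\theta-\sigma u-\tau^2)X^2-(1-\sigma v-\theta)Y^2 ,$$
which by (18) is at most $-\epsilon R^2$ for some $\epsilon>0$.

*Positivity.* Substituting $k_iz=\psi-k_p\zeta$ and $b+A\ell=k_p(v+u\tau)$ gives
$$V=\theta\Big(E+\frac{b+A\ell}2\|y\|^2\Big)+k_p\Big\|\zeta-\frac\theta2y\Big\|^2+\frac{\theta k_p}4(2-\theta-2v-2u\tau)\|y\|^2. \tag{20}$$
The first term is nonnegative by Lemma 1. By (18) and $2\sigma\tau\le\sigma^2+\tau^2<1$,
$$2-\theta-2v-2u\tau>1+\sigma v-2v-2u\tau=\frac v\sigma(1-\sigma)^2+\frac u\sigma(1-2\sigma\tau)>0 .$$
Thus $V\asymp|E|+\|y\|^2+\|\zeta\|^2\asymp\mathcal E$, and Lemma 2 proves the first claim.

*Rate.* Let $k_i=kk_p$ and now take $\theta=1$. As $k_p\to\infty$, we have $u,v,\tau\to0$. So (20) still gives $V\asymp\mathcal E$ for each large $k_p$. With $Z=\|\zeta\|$,
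$$V=E+\tfrac{k_p}2\big(\|y-\zeta\|^2+Z^2\big).$$
For $k_p\ge\max\{1,2b\}$, Eq. (8) yields $\|y-\zeta\|\le2(AX+bZ)/k_p$ and $\|y\|\le2Z+2AX/k_p$. Inserting these bounds into (19) and (11), and using $\|g\|\le X$, we get
$$\dot V+2\rho V\le-\Big(1-\frac\rho\mu\Big)X^2-(k-\rho)k_pZ^2+C\Big(\frac{X^2}{k_p}+XZ+Z^2\Big),$$
where $C$ does not depend on $k_p$. For large $k_p$, the right-hand side is negative definite in $(X,Z)$, and hence at most $-\epsilon R^2$ for some $\epsilon>0$. Lemma 2 applies again. ∎

The PI dynamics thus recovers the FL rates of Theorem 1 from every initial condition. A local statement of this kind appears in [7].

When $\varphi$ is Lipschitz, larger integral gains are admissible. The proof uses a sector estimate of the type found in the circle criterion.

**Theorem 3.** Let Assumptions 1 and 2 and (C2) hold. The PI dynamics converges globally exponentially if
$$k_i\ge4L_2^2\qquad\text{and}\qquad k_p>5\alpha L_2+\Delta\sqrt{k_i}.$$

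*Proof.* Assumption 3 holds with $\psi=\varphi$, $a=b=0$ and $\ell=L_2$. Put
$$s=\lambda-\varphi,\qquad N=\|J^\top s\|,\qquad Y=\sqrt{k_i}\|y\|,\qquad\delta=k_p-\Delta\sqrt{k_i}>5\alpha L_2 .$$
Then $X^2=\|g\|^2+N^2$, and
$$\dot y=-Hs,\qquad\dot s=-k_pHs+k_iy-\dot\varphi,\qquad\dot E=-\|g\|^2+\dot\varphi^\top y .$$
Consider
$$V=\frac\delta2E+\frac14\|s\|^2+\frac14\|s-k_py\|^2+\frac{\alpha\beta k_i}2\|y\|^2 .$$
The two middle terms sum to $\frac18(k_p^2\|y\|^2+\|2s-k_py\|^2)$. Lemma 1 and $5\alpha L_2<\delta\le k_p$ give $\frac\delta2E\ge-\frac1{20}k_p^2\|y\|^2$. Hence $V\asymp\mathcal E$.

Differentiating,
$$\dot V=-\frac\delta2\|g\|^2-\frac{k_p}2(N^2+Y^2)+k_iy^\top(s-\alpha\beta Hs)+\Big(\frac{k_p+\delta}2y-s\Big)^{\!\top}\dot\varphi .$$
If $r>0$ and $r^2$ is an eigenvalue of $H$, then $|1/r-\alpha\beta r|\le\Delta$. Therefore $\|s-\alpha\beta Hs\|\le\Delta N$, and the third term is at most $\frac12\Delta\sqrt{k_i}(N^2+Y^2)$. The fourth term is at most
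$$L_2\Big(\frac\Delta2+\frac\delta{\sqrt{k_i}}\Big)XY+\alpha L_2X^2\le\frac{\delta+5\alpha L_2}4(X^2+Y^2),$$
because $\Delta\le\alpha$ and $L_2\le\sqrt{k_i}/2$. Thus $\dot V\le-\frac14(\delta-5\alpha L_2)(X^2+Y^2)$, and Lemma 2 concludes the proof. ∎

**Corollary 1.** Let Assumption 1, (C1) and (C2) hold, with $\mu$ and $\kappa$ as in Proposition 1. The PI dynamics converges globally exponentially whenever
$$k_p>\min\Big\{\kappa+\sqrt{k_i\big(\alpha^2+L_2^2/\mu^2\big)},\ \ 5\kappa+\Delta\sqrt{k_i}\Big\}. \tag{21}$$
If $\overline m<\infty$, as (C3) implies, this includes all gains with $k_p>5\kappa\sqrt{\overline m/\underline m}$ and $0<k_i\le\underline mk_p^2$.

*Proof.* The first bound is Theorem 2 combined with Proposition 1. For $k_i\le4L_2^2$ that bound is at most $3\kappa$, and for $k_i\ge4L_2^2$ Theorem 3 applies. This proves the second bound. Finally, $k_i\le\underline mk_p^2$ implies $\Delta\sqrt{k_i}\le(1-\sqrt{\underline m/\overline m})\,k_p$. ∎

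For large $k_p$, the ceiling $\underline mk_p^2$ of Result 1 is thus multiplied by a factor approaching $(1-\sqrt{\underline m/\overline m})^{-2}$. It disappears when $\overline m=\underline m$.

To compare proportional gains, take $f=\frac\mu2x_1^2+Lx_1x_2$ and $h=x_2$, with $L>0$. The explicit threshold in the appendix of [1] exceeds $128L^4/\mu^2$, whereas (21) tends to $L^2/\mu+L$ as $k_i\to0$. For $k_p<L^2/\mu$, the Hessian of $f+\frac{k_p}2h^2$ is indefinite. By continuity of eigenvalues, (4) is then unstable for small $k_i$.

**Remark 1.** Under (C1)–(C3), condition (9) holds if $\tilde f(\eta)-f^\star\le C\|\eta-\eta^\star\|^2$, where $\eta^\star=q(x^\star)$; see (22). Result 1 asserts the distance estimate (15) without this growth bound. Its proof uses
$$(\eta-\eta^\star)^\top Q\nabla\tilde f(\eta)\ge\underline q\rho_\eta\|\eta-\eta^\star\|^2 .$$
This is valid when $Q$ is a scalar matrix at each point, but not in general. For $Q=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, $\tilde f=\frac12(\eta_1^2+9\eta_2^2)$ and $\eta=(2,-1)$, the left-hand side is $-3$.

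For scalar $Q$, we also obtain (15) without the growth bound. Let $W=\|\eta-\eta^\star\|^2+\|y\|^2+\|k_iz-\lambda^\star\|^2$, so that $W\asymp\operatorname{dist}(\xi,\mathcal Z)^2$. Convexity, (C2) and (C3) give $\dot W\le-2\underline q(\tilde f-f^\star)+CW$. Hence $W\le CW(0)$ on $[0,1]$, and $\tilde f-f^\star\le CW(0)$ at some time $t_0\le1$. By (22), $\mathcal E(\xi(t_0))\le CW(0)$, and (16) applies from $t_0$.

If $Q$ is not scalar and $\tilde f$ grows faster than quadratically, we prove (14) but do not claim (15).

## 5. Further comments

We first show that the PL inequality cannot be weakened. Call $\mathcal Z$ *globally exponentially stable* (GES) if it is nonempty and, for some $\rho>0$, all solutions of (4) satisfy
$$\operatorname{dist}(\xi(t),\mathcal Z)\le Ce^{-\rho t}\operatorname{dist}(\xi(0),\mathcal Z),\qquad t\ge0 .$$

**Theorem 4.** Let Assumption 1 hold, and let $h$, $g$ and $\varphi$ be Lipschitz. The following are equivalent.

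1. Inequality (6) holds for some $\mu>0$.
2. $S\ne\emptyset$ and, for each $k_i>\ell_\star^2$, the set $\mathcal Z$ is GES for all large $k_p$.
3. The set $\mathcal Z$ is GES for some gains.

Moreover, if $S$ is convex and $k_i<\ell_\star^2$, then no $k_p$ makes $\mathcal Z$ GES.

*Proof.* (1 ⇒ 2). By (3), $\|\nabla_x\mathcal L(x,\lambda^\star)\|\le C\|x-x^\star\|$ for all $(x^\star,\lambda^\star)\in\mathcal Z$. Integration along segments gives (9). Now apply Proposition 2 and Theorem 2. The implication 2 ⇒ 3 is immediate.

(3 ⇒ 1). We start with a standard fixed-time Grönwall argument, also used in [15]. The function $D(\xi)=\|g\|+\|h\|+\|\lambda-\varphi\|$ is Lipschitz and vanishes on $\mathcal Z$, and $\|\dot\xi\|\le CD(\xi)$. Hence $D(\xi(t))\le e^{Ct}D(\xi(0))$.

Take $x_0\in\Omega$ and $\xi(0)=(x_0,\varphi(x_0))$. Choose $T$, independent of $x_0$, such that the distance to $\mathcal Z$ is at least halved at time $T$. Then
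$$\tfrac12\operatorname{dist}(\xi(0),\mathcal Z)\le\|\xi(T)-\xi(0)\|\le C\|g(x_0)\| .$$
It follows that $D(\xi(t))\le Ce^{-\rho t}\|g(x_0)\|$, so the solution converges to a point of $\mathcal Z$. Integrating (10) with $\psi=\varphi$,
$$f(x_0)-f^\star=\int_0^\infty\big(\|g\|^2-\dot\varphi^\top y\big)dt\le C\|g(x_0)\|^2 .$$

For the last claim, the mean value inequality provides a point $x^\star$ on a segment in $S$, with unit direction $e$, at which the directional derivative $d=\partial_e\varphi$ satisfies $\|d\|^2>k_i$. Let $K=\nabla_{xx}^2\mathcal L+k_pJ^\top J$, evaluated at $(x^\star,\varphi(x^\star))$. Differentiating the first-order conditions along the segment gives $Je=0$ and $Ke=-J^\top d$.

Choose $w$ with $Jw=d/k_i$, and put $P(r)=rI+K+(k_i/r)J^\top J$ for $r>0$. For small $r$,
$$(e+rw)^\top P(r)(e+rw)=r\big(1-\|d\|^2/k_i\big)+O(r^2)<0 .$$
For large $r$, $P(r)\succ0$. Hence $P(r)p=0$ for some $r>0$ and $p\ne0$. Then $(p,Jp/r)$ is an eigenvector of the linearization of (4) in $(x,z)$, with eigenvalue $r$.

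By the unstable manifold theorem, a non-constant solution tends to this equilibrium as $t\to-\infty$. If $\mathcal Z$ were GES, the estimate applied from arbitrarily negative times would put this solution in $\mathcal Z$. This is impossible, since $\mathcal Z$ consists of equilibria. ∎

In particular, the classical augmented Lagrangian flow ($k_i=1$) is not GES for any penalty when $S$ is convex and $\ell_\star>1$.

We next examine the gain conditions.

**Theorem 5.**

1. Let $\underline m<\overline m<\infty$ and $k_p\le\Delta\sqrt{k_i}$. Some problem satisfying Assumption 1 with these bounds, (C1)–(C3) and $\varphi\equiv0$ has a non-constant periodic PI trajectory.
2. Let $A>0$, $b\ge0$ and $k_p<b+A\sqrt{k_i}$. Some problem satisfying (C1)–(C3) and Assumptions 1–3, with these values of $A,b$ and with $\ell=0$, has a non-convergent PI trajectory.
3. There is $c_0>0$ with the following property. If $1<k_i\le17/16$ and $1+k_p\le c_0(k_i-1)^{-1/2}$, some problem satisfying Assumptions 1–3 with $A=b=\ell=1$ has an unbounded PI trajectory.

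*Proof.* (1) Write $x=(w,\eta)\in\mathbb C\times\mathbb R$ and $d=(\underline m\,\overline m)^{1/4}$. Choose a smooth function $\vartheta$ on $[0,\infty)$, constant near $0$ and near $\infty$, with
$$0\le r\vartheta'(r)\le\vartheta'(1)=dk_p/\sqrt{k_i}\le d\Delta .$$
Let
$$f=\tfrac12\eta^2,\qquad h=d\,e^{\mathrm i\vartheta(|w|)}w,\qquad q=\eta .$$
In the polar frames at $w$ and $h$, the Jacobian with respect to $w$ is $d\left[\begin{smallmatrix}1&0\\ r\vartheta'(r)&1\end{smallmatrix}\right]$, where $r=|w|$. Its singular values have product $\sqrt{\underline m\,\overline m}$ and difference $d\,r\vartheta'(r)\le d^2\Delta=\sqrt{\overline m}-\sqrt{\underline m}$. They therefore lie in $[\sqrt{\underline m},\sqrt{\overline m}]$. The map $w\mapsto h$ rotates and scales each circle about the origin, so it is bijective. Conditions (C1)–(C3) follow, with $\varphi=0$.

Put $\omega=d\sqrt{k_i}$, $w=e^{\mathrm i\omega t}$, $\eta=0$ and $z=h/(\mathrm i\omega)$. Then $\dot z=h$. In the polar frame,
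$$-J^\top\lambda=-d^2\big(k_p-\vartheta'(1)k_i/\omega,\ -k_i/\omega\big)=(0,\omega)=\dot w .$$
So this curve is a periodic solution.

(2) Take $\underline m=A^{-2}$ and $f=\frac12\eta^2-\frac b2|h|^2$, with $h$ a function of $w$. Then $\varphi=bh$, so (5) holds, and (7) holds with $\psi=0$ and $a=0$. The dynamics is that of the objective $\frac12\eta^2$ with $k_p$ replaced by $k_p-b$.

If $k_p>b$, choose $\overline m$ so large that $k_p-b\le\Delta\sqrt{k_i}$, and use the map $h$ of part 1 for the gain $k_p-b$. Otherwise take $h=w/A$. Then $A^2\ddot y+(k_p-b)\dot y+k_iy=0$, which has non-convergent solutions.

(3) Write $k_i=1+\varepsilon^2/4$, with $0<\varepsilon\le1/2$, and set
$$\omega=\sqrt{k_i/2},\qquad\bar y(t)=1+\varepsilon\cos\omega t,\qquad p_1(t)=-\varepsilon(k_p\cos\omega t+\omega\sin\omega t).$$
Define $p_0$ by $p_0(0)=0$ and $p_0'=k_i(\bar y-k_i)+p_1\bar y'$. The mean of $p_0'$ is $-k_i\varepsilon^2/4+\varepsilon^2\omega^2/2=0$, so $p_0$ is periodic.

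Fix a smooth function $\chi$ with compact support in $(0,2)$ and equal to $1$ near $[\frac12,\frac32]$. For $x=(\eta,y)\in\mathbb R^2$, let
$$h=y,\qquad f=-\eta y+U,\qquad U=\chi(y)\big[p_0(t)+p_1(t)(y-\bar y(t))\big]_{t=\eta/k_i}.$$
We have $|U_{yy}|\le C\varepsilon(1+k_p)$ with an absolute constant $C$. Hence $|U_{yy}|\le1$ if $c_0$ is small. Since $\varphi=\eta-U_y$, Assumption 3 holds with $\psi=\eta$, $a=0$ and $b=\ell=1$. Assumption 2 holds because $f^\star=0$ and $\mathcal L(x,\varphi)=U-yU_y\le y^2/2$.

On the curve $(k_it,\bar y(t))$ we have $U_y=p_1$ and $U_\eta=\bar y-k_i$. Substitution shows that
$$\eta=k_it,\qquad y=\bar y(t),\qquad k_iz=k_it-k_p+2\varepsilon\omega\sin\omega t$$
solves (4). ∎

By part 1, the slope $\Delta$ in Theorem 3 is optimal. By part 2, for $\ell=0$, inequality (17) is the best possible condition in terms of $A$ and $b$, up to its boundary. By part 3, the order at which (17) makes $k_p$ diverge as $k_i\downarrow\ell^2$ is also optimal.

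## 6. Illustrative Example

We minimize over a helix:
$$f(x)=F(x_3)-\tfrac12(x_1^2+x_2^2),\qquad h(x)=(x_1-\cos x_3,\ x_2-\sin x_3).$$
Here $F$ is any $C^2$ function with $F(0)=0$, $0\le2F\le(F')^2$ and $|F'(t)|\ge|t|$. One choice is $F(t)=t^2/2+t^4/4$. Another is given by $F'(t)=t(3+\sin t)$, for which $f$ is not geodesically convex on the helix. In every case $f$ is unbounded below, $x^\star=(1,0,0)$ and $\lambda^\star=(1,0)$.

Put $e=(\cos x_3,\sin x_3)$, $w=(\sin x_3,-\cos x_3)$ and $G=F'(x_3)+w^\top y$. Then $J=[\,I\ \ w\,]$, so $\underline m=1$. The kernel of $J$ is spanned by $T=(-w,1)$, and
$$g=\tfrac12GT,\qquad\|g\|=|G|/\sqrt2,\qquad\varphi=e+y-\tfrac12Gw .$$

Result 1 does not apply. Condition (C1) would make a nonvanishing multiple of $T$ a gradient, which forces $T\cdot\operatorname{curl}T=0$. Here $T\cdot\operatorname{curl}T=-1$, so the coordinates do not exist even locally. Condition (C2) also fails, because the derivative of $\varphi$ along the helix has the unbounded component $-F'/2$ in the direction $e$.

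Our assumptions hold on all of $\mathbb R^3$. From $\|e-\lambda^\star\|\le|x_3|\le|F'|\le|G|+\|y\|$ we get
$$\|\varphi-\lambda^\star\|\le\tfrac3{\sqrt2}\|g\|+2\|y\| .$$
Furthermore,
$$\mathcal L(x,\varphi)-f^\star=F+\tfrac12\|y\|^2-\tfrac12Gw^\top y\le\|g\|^2+\tfrac3{\sqrt2}\|g\|\|y\|+\|y\|^2 .$$
Theorem 2 therefore gives global exponential convergence for $k_p>2+\sqrt{11k_i/2}$. For $k_i=1$, any $k_p\ge4.35$ suffices, for every admissible $F$.

## 7. Conclusion

The PI and FL flows converge globally and exponentially under a PL inequality and a multiplier error bound, without convexity or adapted coordinates. The PI gain condition is explicit, and it is sharp in the worst case when the reference multiplier is constant. For Lipschitz data, the PL inequality on the constraint manifold characterizes global exponential stabilizability by PI control. We have not determined the exact gain region under Assumption 3 for $\ell>0$, nor treated discretizations.

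## Appendix. Sufficient conditions for Assumptions 2 and 3

*Proof of Proposition 1.* Let $F(y,\eta)=f(\Phi^{-1}(y,\eta))$. The chain rule and $J_qJ^\top=0$ give
$$\varphi=-\nabla_yF,\qquad g=J_q^\top\nabla_\eta F,\qquad\|g\|\ge\sqrt{\underline q}\,\|\nabla_\eta F\| .$$
The Jacobian of $\Phi^{-1}$ is $[\,J^\top H^{-1}\ \ J_q^\top Q^{-1}\,]$, and its blocks have norms at most $\alpha$ and $\underline q^{-1/2}$. By (C2),
$$\|\nabla^2_{yy}F\|\le\alpha L_2,\qquad\|\nabla^2_{y\eta}F\|\le L_2\,\underline q^{-1/2}.$$
Taylor's formula in $y$ and the symmetry of mixed derivatives then give
$$|\mathcal L(x,\varphi)-\tilde f(\eta)|\le\tfrac12\alpha L_2\|y\|^2,\qquad\sqrt{\underline q}\,\|\nabla\tilde f(\eta)\|\le\|g\|+L_2\|y\|. \tag{22}$$
Strong convexity implies $\tilde f-f^\star\le\|\nabla\tilde f\|^2/(2\rho_\eta)$, so (22) proves (5) with $\mu=\underline q\rho_\eta$. It also implies $\|\eta-\eta^\star\|\le\|\nabla\tilde f\|/\rho_\eta$. Hence
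$$\|\varphi-\lambda^\star\|\le\alpha L_2\|y\|+L_2\,\underline q^{-1/2}\|\eta-\eta^\star\|\le\frac{L_2}\mu\|g\|+\kappa\|y\| ,$$
which is (7) with $\psi\equiv\lambda^\star$. ∎

*Proof of Proposition 2.* Given $x$, follow (12) with $a=0$ from $x$ to a point $p\in\Omega$. This curve has speed at most $\alpha\|y\|$, and along it $\dot f=\varphi^\top y$, where $y=h(x)$ is fixed. Therefore
$$\|p-x\|\le\alpha\|y\|,\qquad|\mathcal L(x,\varphi(x))-f(p)|\le\tfrac12\alpha L_2\|y\|^2,\qquad\|g(p)\|\le\|g(x)\|+C\|y\| .$$
Applying (6) at $p$ gives (5).

Next we use the classical length argument for PL functions; see [13]. The flow $\dot p=-g(p)$ preserves $\Omega$. By (6), the quantity $r=\sqrt{2(f(p)-f^\star)/\mu}$ satisfies $\dot r\le-\|\dot p\|\le-\mu r$ while it is positive. The flow therefore has length at most $r(0)$ and converges to a point of $S$. Thus $S\ne\emptyset$ and $\operatorname{dist}(p,S)\le\|g(p)\|/\mu$, so that
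$$\operatorname{dist}(x,S)\le\|g(x)\|/\mu+C\|y\| .$$

Kirszbraun's theorem [14] states that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ extends to $\mathbb R^n$ with the same Lipschitz constant. Let $\psi$ be such an extension of $\varphi|_S$. Then $\|\varphi(x)-\psi(x)\|\le(L_2+\ell_\star)\operatorname{dist}(x,S)$, which proves (7) with $\ell=\ell_\star$. ∎
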